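\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{pseudocode}[theorem]{Pseudocode}

\newcommand{\ap}{\mathrel{:\joinrel\cdot}}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\cl}{\operatorname{cl}}

\title{The Laws of Analogical Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Anti\'c's framework, every pair of algebras carries a relation `$a$ is to $b$ what $c$ is to $d$'. Of thirteen natural properties, this relation is known to satisfy five and to violate eight. This paper determines all of its universal laws. The five known axioms turn out to be incomplete, and they become complete after adding a single new scheme, called gluing. Every law that fails does so in finite algebras with one binary operation. No finite list of laws is complete, but validity is decidable: in polynomial time for Horn laws, and coNP-complete in general. The full first-order theory is undecidable. We also determine exactly how proportions can change when an algebra is expanded, and we characterize the proportions of unary algebras with at least two operations and no constants, which obey strictly more laws.
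\end{abstract}

\maketitle

\section{Introduction}

Analogical proportions $a:b::c:d$ are a basic form of reasoning by analogy, and a system that reasons with them needs to know which proportions follow from which. Anti\'c \cite{A22} defines proportions in arbitrary algebras by comparing the rewrite rules that transform $a$ into $b$ with those that transform $c$ into $d$. His analysis of the axioms (Theorem~\ref{t:old} below) shows that symmetry, inner symmetry, reflexivity, inner reflexivity and determinism always hold, and it refutes eight other properties by separate counter-examples. It does not say whether further laws hold. The following example shows that they do.

\begin{example}\label{e:corner}
Although transitivity fails in general, every algebra satisfies
\begin{equation}\label{corner}
a:b::a:d\quad\text{and}\quad a:b::c:b\quad\Rightarrow\quad a:d::c:b.
\end{equation}
Roughly, the first premise makes $a\to b$ and $a\to d$ interchangeable, and the second does the same for $b\to a$ and $b\to c$. Each premise, modified with the help of the other, then supplies one half of the conclusion. Example~\ref{e:corner2} gives the formal derivation and shows that \eqref{corner} does not follow from the five axioms.
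\end{example}

The \emph{gluing axiom} of Section~\ref{s:axioms} is the general form of this argument. Our main result, the Representation Theorem~\ref{t:rep}, says that nothing else is missing: \emph{a pattern of proportions and non-proportions, in one domain or across several, occurs in algebras iff it satisfies the five axioms and gluing.} For finite patterns, finite algebras with one binary operation suffice.

This replaces a list of individual properties by a complete axiomatization of all universal ones (Theorem~\ref{t:complete}). We show that infinitely many laws are necessary (Theorem~\ref{t:nfa}), that laws can nevertheless be tested algorithmically (Theorem~\ref{t:alg}), and that decidability is lost for arbitrary first-order sentences (Theorem~\ref{t:und}). Monotonicity is the one property in Anti\'c's list that compares two languages. Its failure is sharpened to a characterization in the Expansion Theorem~\ref{t:exp}. Finally, Section~\ref{s:unary} treats unary algebras, from which the counter-examples of Theorem~\ref{t:old} are drawn. They cannot refute every invalid law, and they need a different representation theorem.

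\section{Preliminaries}

We recall \cite[Definition 8]{A22}. Let $L$ be a language of algebras. A \emph{rule} $s\to t$ is a pair of $L$-terms with $V(t)\subseteq V(s)$, where $V(\cdot)$ denotes the set of variables. An \emph{arrow} is a pair $p=(a,b)$ of elements, with \emph{source} $a$, \emph{target} $b$ and \emph{converse} $p^-:=(b,a)$. It is a \emph{loop} if $a=b$.

A rule $s\to t$ \emph{justifies} an arrow $(a,b)$ of an $L$-algebra if $\nu(s)=a$ and $\nu(t)=b$ for some assignment $\nu$. We write $J(p)$ for the set of rules justifying $p$ in the algebra to which $p$ belongs. A rule is \emph{trivial} in $(\A,\B)$ if it justifies all arrows of $\A$ and of $\B$. The \emph{trace} of a rule on a subset $Q$ of an algebra is the set of arrows in $Q^2$ that it justifies.

\begin{definition}\label{d:prop}
Let $p$ and $q$ be arrows of $L$-algebras $\A$ and $\B$, respectively. Then $(\A,\B)\models p\ap q$ iff
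\begin{enumerate}
\item[(a)] all rules in $J(p)\cup J(q)$ are trivial, or
\item[(b)] $J(p)\cap J(q)$ contains a non-trivial rule, and for every arrow $r$ of $\B$ with the same source as $q$,
\begin{equation}\tag{Max}\label{max}
J(p)\cap J(q)\subseteq J(r)\quad\Rightarrow\quad J(p)\cap J(r)\subseteq J(q).
\end{equation}
\end{enumerate}
Moreover, $(\A,\B)\models p::q$ iff $p\ap q$ and $p^-\ap q^-$ hold in $(\A,\B)$, and $q\ap p$ and $q^-\ap p^-$ hold in $(\B,\A)$. We write $a:b::c:d$ for $(a,b)::(c,d)$, and $\A$ for $(\A,\A)$.
\end{definition}

Condition \eqref{max} says that $J(p)\cap J(q)$ is maximal among the sets $J(p)\cap J(r)$. It holds whenever $J(p)\subseteq J(q)$, and hence also in case (a). So \eqref{max} is always necessary for $p\ap q$.

\begin{theorem}[{\cite[Theorem 28]{A22}}]\label{t:old}
All algebras satisfy the five \emph{basic axioms}
\begin{align*}
&(\A,\B)\models a:b::c:d\ \Leftrightarrow\ (\B,\A)\models c:d::a:b &&\text{(symmetry)},\\
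&(\A,\B)\models a:b::c:d\ \Leftrightarrow\ (\A,\B)\models b:a::d:c &&\text{(inner symmetry)},\\
&\A\models a:b::a:b &&\text{(reflexivity)},\\
&(\A,\B)\models a:a::c:c &&\text{(inner reflexivity)},\\
&\A\models a:a::a:d\ \Leftrightarrow\ d=a &&\text{(determinism)}.
\end{align*}
Central permutation, strong inner reflexivity, strong reflexivity, commutativity, transitivity, inner transitivity, central transitivity and monotonicity each fail in some algebra.
\end{theorem}

Only the positive part is used below.

\section{Axioms}\label{s:axioms}

We first make precise what is meant by a pattern of proportions and by a law.

\begin{definition}
Let $(P_i)_{i\in I}$ be a family of sets, possibly overlapping and not all empty. We call the indices \emph{sorts}, and we write $P$ for the disjoint union of the $P_i$, in which elements are labelled by sorts. A \emph{system} is a binary relation $::$ on those arrows in $P^2$ whose two ends have the same sort. It is finite or countable if $P$ is. It is \emph{induced} by $L$-algebras $(\A_i)_{i\in I}$ if $P_i\subseteq A_i$ and
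\[
p::q\quad\Leftrightarrow\quad(\A_i,\A_j)\models p::q
\]
for all arrows $p$ of sort $i$ and $q$ of sort $j$.
\end{definition}

With one sort, a system is just a quaternary relation on a set. Because of the labels, arrows with the same source always have the same sort. The basic axioms say that $::$ is reflexive, symmetric and invariant under taking converses on both sides, that any two loops are related, and that a loop is related to no other arrow with the same source. The system \emph{generated} by a set of proportions is its closure under the first four basic axioms.

\begin{definition}
A \emph{law} is a universally quantified Boolean combination of equations between variables and of atoms $(\A_i,\A_j)\models a:b::c:d$. Each variable carries one or more sorts, including those in which it is used, and ranges over the intersection of the corresponding universes. A \emph{Horn law} says that a finite conjunction of atoms and equations implies an atom or an equation. A law is \emph{valid} if it holds in all algebras $(\A_i)_{i\in I}$ of any common language. Laws are interpreted in systems by reading $P_i$ for $A_i$.
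\end{definition}

Apart from monotonicity, every property in Theorem~\ref{t:old} is a conjunction of Horn laws. We now introduce the new axiom.

\begin{definition}\label{d:glue}
In a system, let $\sim$ be the equivalence relation generated by the pairs $p::q$ in which $p$ and $q$ have the same source, and let $[p]$ be the class of $p$. Put
\[
p\approx q\quad:\Leftrightarrow\quad p\sim p'::q'\sim q\ \text{ for some }p',q'.
\]
The system is \emph{admissible} if it satisfies the basic axioms and
\[
p\approx q\quad\text{and}\quad p^-\approx q^-\quad\Rightarrow\quad p::q\qquad\text{(gluing)}.
\]
\end{definition}

In terms of elements, write $b\sim_a b'$ if there is a chain $b=b_0,\dots,b_n=b'$, $n\geq0$, with $a:b_k::a:b_{k+1}$ for all $k<n$. Given the basic axioms, gluing is the scheme of Horn laws
\[
\frac{a:b'::c:d'\qquad a':b::c':d\qquad b\sim_a b'\qquad d\sim_c d'\qquad a\sim_b a'\qquad c\sim_d c'}{a:b::c:d},
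\]
with one instance for each choice of the four chain lengths.

We will often use three immediate consequences of the basic axioms: $\approx$ is symmetric, every loop forms a $\sim$-class by itself, and $\approx$ agrees with $\sim$ on arrows with a common source.

\begin{lemma}[Gluing Lemma]\label{l:sound}
Every system induced by algebras is admissible. In such a system, $p\sim q$ implies $J(p)=J(q)$.
\end{lemma}

\begin{proof}
Suppose $p::q$, where $p$ and $q$ have the same source. Taking $r=p$ in \eqref{max} gives $J(p)\subseteq J(q)$, and symmetry gives equality. This proves the second claim.

For fixed algebras, the truth of $p\ap q$ depends only on $J(p)$, on $J(q)$ and on the source of $q$. None of these changes when $p$ and $q$ are replaced by $\sim$-equivalent arrows. Hence $p\approx q$ implies $p\ap q$ and $q\ap p$. Likewise $p^-\approx q^-$ implies the other two arrow proportions required for $p::q$. So gluing holds, and the basic axioms hold by Theorem~\ref{t:old}.
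\end{proof}

\begin{example}\label{e:corner2}
The premises of \eqref{corner} give
\[
(a,d)\sim(a,b)::(c,b)\quad\text{and}\quad(d,a)::(b,a)\sim(b,c),
\]
so gluing yields $a:d::c:b$. On three distinct elements $a,b,c$, the system generated by $a:b::a:c$ and $a:b::c:b$ satisfies the basic axioms but does not contain $a:c::c:b$. It therefore violates \eqref{corner}.
\end{example}

\section{Representation Theorems}

\subsection{Prescribing Justifications}

To represent a system, we need algebras in which the traces of \emph{all} rules are under control. We use the standard device of completing a partial algebra of subterms by an absorbing element.

Let $(R_k)_{k\in K}$ be binary relations on a non-empty set $Q$. For each $k$, let $\rho_k=(s_k\to t_k)$ be a rule without constant symbols, and let $T_k$ be the set of proper subterms of $s_k$ and $t_k$. Assume that $s_k$ and $t_k$ are distinct, are not variables, and do not lie in $T_k$. The universe of our algebra $\A$ consists of $Q$, a new element $0$, and distinct new elements
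\[
\langle w\rangle_{k,e}\qquad(k\in K,\ e\in R_k,\ w\in T_k).
\]
For $e=(a,b)\in R_k$, we extend the notation by $\langle s_k\rangle_{k,e}:=a$ and $\langle t_k\rangle_{k,e}:=b$. Whenever $F(w_1,\dots,w_m)$ is a subterm of $s_k$ or $t_k$, put
\[
F^\A(\langle w_1\rangle_{k,e},\dots,\langle w_m\rangle_{k,e}):=\langle F(w_1,\dots,w_m)\rangle_{k,e}.
\]
This is well defined because the arguments are new elements, which determine $k$, $e$ and the $w_j$. All other values of operations, and all constants, are $0$.

Let $u$ be a term that is not a variable. Induction on $u$ gives the following.
\begin{enumerate}
\item[(E1)] If $\nu(u)\neq0$, then $V(u)\neq\emptyset$, and there are $k$, $e$ and $\sigma:V(u)\to T_k$ such that $\nu(z)=\langle\sigma z\rangle_{k,e}$ for all $z\in V(u)$, the instance $u\sigma$ is a subterm of $s_k$ or $t_k$, and $\nu(u)=\langle u\sigma\rangle_{k,e}$.
\item[(E2)] If $u\sigma$ is a subterm of $s_k$ or $t_k$ and $e\in R_k$, then the assignment $z\mapsto\langle\sigma z\rangle_{k,e}$ gives $u$ the value $\langle u\sigma\rangle_{k,e}$.
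\end{enumerate}
Now suppose that a rule $u\to v$ justifies an arrow in $Q^2$ via $\nu$. If $u$ is a variable, its value lies in $Q$, so (E1) and $V(v)\subseteq V(u)$ force $v=u$. Otherwise all variables of $u$ take new values belonging to a single pair $(k,e)$. Then $v$ is not a variable either, and (E1) applies to $v$ with the same $k,e,\sigma$. Therefore:
\begin{enumerate}
\item[(E3)] Unless $u\to v$ has the form $z\to z$, every arrow of its trace on $Q$ has the form $(\langle u\sigma\rangle_{k,e},\langle v\sigma\rangle_{k,e})$ with $u\sigma,v\sigma\in\{s_k,t_k\}$. If the arrow is not a loop, then $\{u\sigma,v\sigma\}=\{s_k,t_k\}$.
\end{enumerate}

\begin{lemma}[Realization Lemma]\label{l:real}
Assign to each $k\in K$ a function symbol $F_k$ of $L$ of rank at least $2$, using each symbol at most countably often. There are an $L$-algebra $\A$ containing $Q$ and non-trivial rules $\rho_k$, built from $F_k$ alone, such that:
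\begin{enumerate}
\item[(i)] among the arrows of $\A$ with source in $Q$, the rule $\rho_k$ justifies exactly those in $R_k$;
\item[(ii)] the trace on $Q$ of any rule either consists of loops, or equals $R_k$ for some $k$ such that $F_k$ occurs in the rule.
\end{enumerate}
If $Q$ and $K$ are finite, then so is $\A$.
\end{lemma}

\begin{proof}
Choose integers $n_k\geq1$ such that the pairs $(F_k,n_k)$ are distinct. Relative to $F_k$, abbreviate
\[
u\cdot v:=F_k(u,v,\dots,v),\qquad u^{[0]}:=u,\qquad u^{[m+1]}:=u^{[m]}\cdot u^{[m]}.
\]
Apply the above construction to
\[
s_k:=x\cdot\bigl(y\cdot y^{[n_k]}\bigr),\qquad t_k:=x^{[n_k+1]}.
\]
In every compound subterm of $t_k$ all arguments are equal, and $x$ is the only common subterm of $s_k$ and $t_k$.

(i) By (E2), $\rho_k$ justifies every arrow in $R_k$. Conversely, let $\nu(s_k)\in Q$. By (E1), $\nu$ comes from some $l$, $e\in R_l$ and $\tau$ with $s_k\tau\in\{s_l,t_l\}$, and hence $F_l=F_k$. The subterm $\tau y\cdot(\tau y)^{[n_k]}$ has unequal arguments, so $s_k\tau=s_l$. This forces $\tau x=x$, $\tau y=y$ and $n_l=n_k$. Thus $l=k$ and $(\nu(s_k),\nu(t_k))=e\in R_k$. In particular, $\rho_k$ justifies no arrow $(a,0)$ with $a\in Q$, so it is non-trivial.

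(ii) Suppose that the trace of $u\to v$ contains an arrow which is not a loop. By (E3), $\{u\sigma,v\sigma\}=\{s_k,t_k\}$ for some $k$ and $\sigma$. Since $V(v\sigma)\subseteq V(u\sigma)$ and $y$ does not occur in $t_k$, we have $u\sigma=s_k$ and $v\sigma=t_k$. By (E2), the trace contains $R_k$.

Every variable of $v$ occurs in $u$, so $\sigma$ maps it to a common subterm of $s_k$ and $t_k$, that is, to $x$. As $x$ occurs only once in $s_k$, there is just one such variable $z$, and
\[
u=F_k(z,u_2,\dots,u_m),\qquad v=z^{[n_k+1]}.
\]
Consider any arrow of the trace. By (E3), it comes from some $l$, $e\in R_l$ and $\tau$ with $u\tau,v\tau\in\{s_l,t_l\}$, and again $F_l=F_k$. The arguments at the root of $v\tau$ are equal, so $v\tau=t_l$. If also $u\tau=t_l$, then $\tau z=x^{[n_l]}$ and $v\tau=x^{[n_l+n_k+1]}\neq t_l$, a contradiction. Hence $u\tau=s_l$ and $\tau z=x$. Now $v\tau=t_l$ gives $n_l=n_k$. So $l=k$, and the arrow is $e\in R_k$.
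\end{proof}

\subsection{Representation and Completeness}

We can now prove the main result.

\begin{theorem}[Representation Theorem]\label{t:rep}
A system is induced by algebras iff it is admissible. Moreover, let $L$ be any language with a function symbol of rank at least $2$. Then every countable admissible system is induced by $L$-algebras, and every finite one by finite $L$-algebras.
\end{theorem}

\begin{proof}
Necessity is the Gluing Lemma~\ref{l:sound}. Given an admissible system, apply the Realization Lemma~\ref{l:real} to $Q:=P$ and the relations
\[
R_{(p,q)}:=[p]\cup[q]\qquad\text{for all }p::q.
\]
One function symbol suffices if $P$ is countable. Otherwise we take a language with one binary symbol for each relation. By (ii), every trace on $P$ in the resulting algebra $\A$ is a union of $\sim$-classes, so $J$ is constant on each class. We claim that, for all arrows $p,q$ of the system,
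\begin{equation}\label{claim}
\A\models p\ap q\quad\Leftrightarrow\quad p\approx q.
\end{equation}

Let $p\approx q$. Then $[p]\cup[q]$ is one of the $R_k$, and $\rho_k$ is a non-trivial member of $J(p)\cap J(q)$. If $p$ and $q$ have the same source, then $p\sim q$, so $J(p)=J(q)$ and \eqref{max} holds. If their sources differ, let $r$ be an arrow of $\A$ with the source of $q$ such that $J(p)\cap J(q)\subseteq J(r)$. Then $\rho_k$ justifies $r$, so $r\in[p]\cup[q]$ by (i). Comparing sources gives $r\in[q]$. Hence $J(r)=J(q)$, and \eqref{max} holds again.

Let $p\not\approx q$. By inner reflexivity, $p$ and $q$ are not both loops. By reflexivity and symmetry, any two members of an $R_k$ are $\approx$-related. So (ii) gives $J(p)\cap J(q)=\emptyset$. As $J(p)$ contains the non-trivial rule $\rho_{(p,p)}$, both cases of Definition~\ref{d:prop} fail. This proves \eqref{claim}.

It follows that $\A\models p::q$ iff $p\approx q$ and $p^-\approx q^-$. By gluing and inner symmetry, this is equivalent to $p::q$. Finally, let $\A_i$ be a copy of $\A$ in which the labelled copy of $P_i$ is renamed to $P_i$. Renaming preserves justifications, so the $\A_i$ induce the system.
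\end{proof}

\begin{theorem}[Completeness Theorem]\label{t:complete}
Let $L$ contain a function symbol of rank at least $2$. For any law, the following are equivalent:
\begin{enumerate}
\item it is valid;
\item it holds in all finite $L$-algebras;
\item it follows from the basic axioms and gluing, that is, it holds in all admissible systems.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (3) implies (1) by Lemma~\ref{l:sound}. If the law fails in an admissible system, restrict that system to the sorts of the law and the values of its variables. The restriction is finite, and it is admissible because the axioms are universal. By Theorem~\ref{t:rep}, the law fails in finite $L$-algebras.
\end{proof}

Recall that \emph{strong reflexivity} is the law $a:b::a:d\Rightarrow d=b$, and that \emph{central permutation} is $a:b::c:d\Leftrightarrow a:c::b:d$.

\begin{corollary}\label{c:lepage}
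Every system satisfying the basic axioms and strong reflexivity is induced by algebras. In particular, so is every quaternary relation satisfying reflexivity, symmetry, central permutation and strong reflexivity.
\end{corollary}

\begin{proof}
Under strong reflexivity, $\sim$ is equality and gluing is automatic. For the second claim, central permutation turns reflexivity into inner reflexivity, and determinism is a case of strong reflexivity. Inner symmetry is obtained by applying central permutation, symmetry and central permutation in turn.
\end{proof}

Thus, although Lepage's axioms \cite{L03} other than symmetry are invalid, every reflexive model of them occurs inside some algebra.

\begin{remark}\label{r:extra}
The additional elements in Theorem~\ref{t:rep} cannot be avoided. Let $|P|\geq3$, and let $::$ consist of all quadruples except those with exactly three equal entries. Up to converses, the unrelated pairs consist of a loop and another arrow with the same source. These are not $\approx$-related, so the system is admissible.

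Suppose that an algebra with universe $P$ induces it. By Lemma~\ref{l:sound}, all non-loops with source $a$ have the same justifications. There are at least two of them, whereas a rule $z\to t(z)$ justifies only one arrow with source $a$. So $t(a)=a$ for all $t$ and $a$, and therefore every rule justifies every loop. For distinct $a,c,d$, the rule $z\to z$ now shows that $p=(a,a)$, $q=(c,d)$, $r=(c,c)$ violate \eqref{max}. This contradicts $a:a::c:d$.
\end{remark}

\subsection{Expansions}

Monotonicity asks that proportions survive when operations are added. The next theorem describes everything that can happen instead. For two systems $::$ and $::'$ on the same family of sets, let $\sim^*$ be the equivalence relation generated by $\sim$ and $\sim'$, with classes $[p]^*$. Write $p\approx^*q$ if $p\sim^*p_1::q_1\sim^*q$ for some $p_1,q_1$.

\begin{theorem}[Expansion Theorem]\label{t:exp}
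Let $L\subseteq L'$, where $L$ and $L'-L$ each contain a function symbol of rank at least $2$. For countable systems $::$ and $::'$ on the same family of sets, the following are equivalent:
\begin{enumerate}
\item $::'$ is induced by $L'$-algebras whose $L$-reducts induce $::$;
\item $::'$ is admissible, $::$ satisfies the basic axioms, and $p::q$ holds whenever $p\approx^*q$ and $p^-\approx^*q^-$.
\end{enumerate}
For finite systems, the algebras can be chosen finite.
\end{theorem}

\begin{proof}
Write $J$ and $J'$ for justifications in $L$ and $L'$. Under (1), $p\sim'q$ implies $J'(p)=J'(q)$ and hence $J(p)=J(q)$. So $J$ is constant on $\sim^*$-classes, and (2) follows as in Lemma~\ref{l:sound}.

Assume (2). For every pair $p\not\approx'q$, add a new element to $P$, and let $r_{pq}$ be the arrow from the source of $q$ to that element. On the enlarged set $Q$, take three kinds of relations:
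\begin{itemize}
\item \emph{old}: for $p::q$, the set $C=[p]^*\cup[q]^*$ together with all $r_{p_1q_1}$ such that $p_1,q_1\in C$;
\item \emph{new}: for $p::'q$, the set $[p]'\cup[q]'$;
\item \emph{blocking}: for $p\not\approx'q$, the set $[p]'\cup\{r_{pq}\}$.
\end{itemize}
Apply Lemma~\ref{l:real} with a symbol of $L$ for the old relations and a symbol of $L'-L$ for the others. Let $\A'$ be the resulting algebra and $\A$ its $L$-reduct. As in Theorem~\ref{t:rep}, it suffices to show that, on the arrows of the system, $\ap$ coincides with $\approx^*$ in $\A$ and with $\approx'$ in $\A'$.

The trace of an $L$-rule is old or consists of loops. Hence $J$ is constant on $\sim^*$-classes, and $J(r_{p_1q_1})\subseteq J(q_1)$. The proof of \eqref{claim} now applies to $\A$ and $\approx^*$ with one extra case. When $p\approx^*q$ have different sources, the competing arrow $r$ may be some $r_{p_1q_1}$ with $q_1\in[p]^*\cup[q]^*$. Comparing sources gives $q_1\in[q]^*$, so $J(r)\subseteq J(q_1)=J(q)$, as \eqref{max} requires.

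In $\A'$, the sets $J'$ are constant on $\sim'$-classes. If $p\approx'q$, the new relation $[p]'\cup[q]'$ yields $p\ap q$ exactly as in the proof of \eqref{claim}. If $p\not\approx'q$, then $p$ and $q$ are not both loops, and no new or blocking relation contains both. So every common justification has an old trace and also justifies $r_{pq}$. The rule for $[p]'\cup\{r_{pq}\}$ justifies $p$ and $r_{pq}$ but not $q$. Thus \eqref{max} fails.
\end{proof}

In particular, take any two countable systems on the same sets that satisfy the basic axioms and strong reflexivity. Then adding one binary operation to suitable algebras turns the first into the second.

\section{Deciding Laws}

\subsection{No Finite Axiomatization}

The chains in the gluing scheme cannot be bounded, nor can the scheme be replaced by finitely many other laws. This already happens with one sort.

\begin{theorem}\label{t:nfa}
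For every $n\geq2$, there is a quaternary relation on $n+5$ elements that satisfies every valid one-sorted law with at most $n$ variables but is not induced by an algebra. Hence no set of valid laws with a bounded number of variables is complete.
\end{theorem}

\begin{proof}
Take distinct elements $a,a',c,d,b_0,\dots,b_n$, put $b:=b_0$, and consider the system generated by
\begin{gather*}
a:b_k::a:b_{k+1}\quad(0\leq k<n),\qquad a:b_n::c:d,\\
a':b::c:d,\qquad a:b::a':b,\qquad a:b_1::a':b.
\end{gather*}
It satisfies the basic axioms. The only $\sim$-classes with more than one member are $\{(a,b_0),\dots,(a,b_n)\}$ and $\{(b,a),(b,a')\}$. Consequently, the unordered pairs that are related by $\approx$ but not by $::$ are
\begin{align*}
&\{(a,b_k),(a,b_l)\}\quad(|k-l|\geq2), &&\{(a,b_k),(c,d)\}\quad(k<n),\\
&\{(a,b_k),(a',b)\}\quad(k\geq2), &&\{(b,a),(d,c)\}.
\end{align*}
A violation of gluing is a pair on this list whose converse is also on the list. The converse of a pair of the first three kinds contains an arrow with target $a$, and the last pair is the only one listed with such an arrow. So gluing is violated, and only by $\{(a,b),(c,d)\}$ and its converse.

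Now delete any one $b_k$. A violation of gluing in the restricted system would be a violation in the whole system, so it would require $(a,b)\approx(c,d)$ in the restriction. The class of $(c,d)$ is a singleton, and the only arrow with source $a$ related to $(c,d)$ is $(a,b_n)$. We would thus need $(a,b_0)\sim(a,b_n)$, but every chain between these arrows uses $b_k$. Hence the restriction is admissible.

An assignment of at most $n$ variables misses some $b_k$, so it satisfies every valid law by Theorem~\ref{t:complete}.
\end{proof}

\subsection{Algorithms}

Horn laws can be tested by the usual saturation method.

\begin{pseudocode}\label{alg}
Given a Horn law, let $P_i$ be the set of its variables of sort $i$.
\begin{enumerate}
\item Identify the variables equated in the premises, and let $::$ consist of the remaining premises. Identified variables pool their sorts.
\item Repeat the following until nothing changes:
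\begin{enumerate}
\item close $::$ under the first four basic axioms;
\item compute $\sim$ and $\approx$, and add all proportions required by gluing;
\item identify $a$ and $d$ whenever $a:a::a:d$ is present within one sort.
\end{enumerate}
\item Accept iff the conclusion holds in the resulting system.
\end{enumerate}
\end{pseudocode}

\begin{theorem}\label{t:alg}
Pseudocode~\ref{alg} decides the validity of Horn laws in polynomial time. The validity of arbitrary laws is coNP-complete.
\end{theorem}

\begin{proof}
There are fewer identifications than variables, and only polynomially many proportions can be added between two identifications. Each round takes polynomial time. By Lemma~\ref{l:sound}, everything derived holds under every assignment in algebras that satisfies the premises. So accepted laws are valid. The final system is admissible and satisfies the premises, so rejected laws are invalid by Theorem~\ref{t:complete}.

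By the proof of that theorem, an arbitrary law is invalid iff it fails in an admissible system consisting of the values of its variables. Such a system has polynomial size and can be checked in polynomial time. For hardness, replace the letters of a propositional formula by equations in disjoint pairs of variables. The resulting law is valid iff the formula is a tautology.
\end{proof}

\subsection{First-Order Sentences}

Decidability does not extend beyond laws to all first-order sentences.

\begin{theorem}\label{t:und}
Let $L$ contain a function symbol of rank at least $2$. The set of first-order sentences in the relation $::$ that hold in all $L$-algebras is undecidable. The set of those that hold in all finite $L$-algebras is not recursively enumerable.
\end{theorem}

\begin{proof}
For sentences $\theta$ in one binary relation symbol $E$, validity is undecidable and validity in finite structures is not recursively enumerable. These are classical forms of the theorems of Church--Turing and Trakhtenbrot; see \cite{BGG}. Form $\theta^*$ by relativizing $\theta$ to $\{o\mid e:v_0::e:o\}$, replacing $E(u,v)$ by $f:g::u:v$, and quantifying universally over the fresh variables $e,f,g,v_0$. The relativizing set contains $v_0$. So if $\theta$ holds in all (finite) structures, then $\theta^*$ holds in all (finite) algebras.

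Suppose that $\theta$ fails in $(D,E)$, which we may assume to be countable. On $D$ together with three new elements $e,f,g$, take the system generated by $e:u::e:v$ for $u,v\in D$ and by $f:g::u:v$ for $(u,v)\in E$. The set $X=\{e\}\times D$ is a $\sim$-class whose members are related to each other and to nothing else. All other classes are singletons. So $\approx$ equals $::$, and the system is admissible.

Let $\A$ be the algebra built in the proof of Theorem~\ref{t:rep}, which is finite if $D$ is, and let $v_0\in D$. If $\A\models e:v_0::e:o$, then $J(e,o)=J(e,v_0)$ by Lemma~\ref{l:sound}. This set contains the rule $\rho_k$ with $R_k=X$, so $o\in D$ by Lemma~\ref{l:real}(i). Hence the parameters $e,f,g,v_0$ define exactly $(D,E)$, and $\theta^*$ fails in $\A$.
\end{proof}

\section{Unary Algebras}\label{s:unary}

In this section, $L$ consists of at least two unary function symbols and has no other function or constant symbols. Systems have one sort. Every term now has exactly one variable, so every rule can be reversed, and the converse of a trace is a trace. This produces additional laws.

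\begin{example}
Every $L$-algebra satisfies
\[
a:b::a:c\quad\text{and}\quad a:c::a:d\quad\Rightarrow\quad a:b::a:d.
\]
Indeed, Lemma~\ref{l:sound} gives $J(a,b)=J(a,d)$, reversing rules gives $J(b,a)=J(d,a)$, and $J(p)=J(q)$ always implies $p\ap q$.

However, this law is not valid. In the system generated by its premises on four distinct elements, $\{(a,b),(a,d)\}$ is the only pair related by $\approx$ but not by $::$. So the system is admissible, and the law fails in a finite algebra with one binary operation.
\end{example}

To describe all additional laws, we record which arrows a trace is forced to contain.

\begin{definition}
For a set $\Sigma$ of triples of arrows, call $C\subseteq P^2$ \emph{closed} if $p,r\in C$ implies $q\in C$ for all $(p,r,q)\in\Sigma$. Let $\cl(\cdot)$ be the least closed set containing the given arrows. For a system on $P$, let $\Sigma$ be the least set with the following property:
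\begin{quote}
if $p::q$, and $r\in\cl(p,q)$ has the same source as $q$, then $(p,r,q)$ and $(p^-,r^-,q^-)$ belong to $\Sigma$.
\end{quote}
It is obtained by iterating this clause, starting from $\emptyset$. Write $p\rhd q$ if $q\in\cl(p)$, or if there is a proportion $p'::q'$ such that $q'$ has the source of $q$, $p'\in\cl(p)$, and $p,q\in\cl(p',q')$.
\end{definition}

The converse of a closed set is closed, and $p::q$ implies $p\rhd q$. For finite $P$, both $\Sigma$ and $\rhd$ can be computed in polynomial time, since there are only $|P|^6$ triples.

\begin{theorem}[Unary Representation Theorem]\label{t:unary}
A countable system is induced by an $L$-algebra iff it satisfies the basic axioms and the following two conditions:
\begin{enumerate}
\item[(U1)] the set of all loops is closed;
\item[(U2)] if $p\rhd q$, $q\rhd p$, $p^-\rhd q^-$ and $q^-\rhd p^-$, then $p::q$.
\end{enumerate}
For a finite system, the algebra can be chosen finite.
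\end{theorem}

\begin{proof}
($\Rightarrow$) We first show, by induction on the construction of $\Sigma$, that all traces on $P$ are closed. If $p::q$ and $r\in\cl(p,q)$ at some stage, then $J(p)\cap J(q)\subseteq J(r)$ by the induction hypothesis. If $r$ has the source of $q$, then \eqref{max} shows that all traces respect $(p,r,q)$. Reversing rules shows that they respect $(p^-,r^-,q^-)$. In particular, the trace of $z\to z$ is closed, which is (U1).

Next, let $p\rhd q$. We claim that \eqref{max} holds for $p,q$, and that if $J(p)\cap J(q)$ has only trivial members, then so has $J(p)$. This is clear if $q\in\cl(p)$, since then $J(p)\subseteq J(q)$. Otherwise, a witness $p'::q'$ satisfies
\[
J(p)\subseteq J(p')\quad\text{and}\quad J(p')\cap J(q')\subseteq J(p)\cap J(q).
\]
If $r$ has the source of $q$ and $J(p)\cap J(q)\subseteq J(r)$, then \eqref{max} for $p',q'$ gives
\[
J(p)\cap J(r)\subseteq J(p')\cap J(r)\subseteq J(p')\cap J(q')\subseteq J(q).
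\]
If $J(p)\cap J(q)$ has only trivial members, then $p'\ap q'$ must hold by case (a) of Definition~\ref{d:prop}, so $J(p)\subseteq J(p')$ has only trivial members. This proves the claim. Consequently, $p\rhd q$ and $q\rhd p$ together imply $p\ap q$ and $q\ap p$, and (U2) follows.

($\Leftarrow$) We need a unary version of Lemma~\ref{l:real}. Given relations $R_k$ on $Q$, indexed by positive integers, apply the construction preceding that lemma to
\[
s_k:=fg^kf(x),\qquad t_k:=gf^kg(x),
\]
where $f$ and $g$ are distinct symbols of $L$. An instance of $s_k$ or $t_k$ lies in $\{s_l,t_l\}$ only if $l=k$ and $x$ is mapped to $x$. By (E1) and (E2), among the arrows with source in $Q$, the rule $s_k\to t_k$ justifies exactly $R_k$, and $t_k\to s_k$ justifies exactly the converse $R_k^-$. In particular, these rules are non-trivial. The only common subterm of $s_k$ and $t_k$ is $x$. So by (E3), up to renaming the variable, they are the only rules whose trace on $Q$ can contain a non-loop.

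For every pair $p,q$ for which $p\rhd q$ fails, add a new element to $P$, and let $r_{pq}$ be the arrow from the source of $q$ to that element. Let $Q$ be the enlarged set. For closed $C\subseteq P^2$, put
\[
\widehat C:=C\cup\{r_{pq}\mid p,q\in C\}\cup\{r_{pq}^-\mid p^-,q^-\in C\}.
\]
This operation commutes with taking converses. As the relations $R_k$, take
\[
\widehat{\cl(p,q)}\quad\text{for all }p::q,\qquad\text{and}\qquad\widehat{\cl(p)}\cup\{r_{pq}\}\quad\text{for all }r_{pq}.
\]
Every trace on $Q$ then consists of loops, or it is some $\widehat C$ with at most one extra arrow. The extra arrow is either some $r_{pq}^-$, or some $r_{pq}$ with $C=\cl(p)$.

Every set of loops in $P^2$ is closed. Indeed, if $(p,r,q)\in\Sigma$ and $p,r$ are loops, then $q$ is a loop by (U1), and it equals $r$ because they share a source or a target. Hence every trace on $P$ is closed.

Suppose that $p::q$. The rule for $\widehat{\cl(p,q)}$ is a non-trivial common justification. To check \eqref{max}, let $r$ have the source of $q$ and satisfy $J(p)\cap J(q)\subseteq J(r)$, so that $r\in\widehat{\cl(p,q)}$. Let $C$ be the trace on $P$ of a rule in $J(p)\cap J(r)$. We must show that $q\in C$. Since the source of $r$ lies in $P$, there are two cases.
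\begin{itemize}
\item If $r\in\cl(p,q)$, then $(p,r,q)\in\Sigma$, so $q\in C$.
\item Otherwise $r=r_{p_1q_1}$, where $p_1,q_1\in\cl(p,q)$ and $q_1$ has the source of $q$. As the rule justifies $r$, we have $p_1,q_1\in C$ or $C=\cl(p_1)$. The latter gives $p\in\cl(p_1)$, so that $p::q$ witnesses $p_1\rhd q_1$, contrary to the existence of $r_{p_1q_1}$. Hence $q_1\in C$, and $(p,q_1,q)\in\Sigma$ gives $q\in C$.
\end{itemize}
So $p\ap q$ holds in the algebra. By the two symmetry axioms, the same argument gives the other three arrow proportions.

Suppose that $p::q$ fails in the system. By (U2) and the symmetries, we may assume that $p\rhd q$ fails. Then $p$ and $q$ are not both loops, so each common justification also justifies $r_{pq}$. The rule for $\widehat{\cl(p)}\cup\{r_{pq}\}$ justifies $p$ and $r_{pq}$, but not $q$, because $q\notin\cl(p)$. Thus \eqref{max} fails, and $p::q$ fails in the algebra.
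\end{proof}

\section{Related Work}

The closest earlier result is Theorem~\ref{t:old}. The framework and the basic axioms are taken from \cite{A22}. The comparison of $J(a,b)\cap J(a,d)$ with $J(a,b)$, with which our Gluing Lemma begins, already appears there in the proofs of reflexivity and determinism.

Later papers examine essentially the same list of properties in monounary algebras \cite{Amono}, in monolinear fragments \cite{AII} and in a logic-based variant \cite{Alogic}. The paper \cite{AII} also proves a homomorphism theorem and uses tree automata to compute proportions in a \emph{given} finite algebra, whereas Theorem~\ref{t:alg} decides what holds in \emph{all} algebras. Couceiro and Lehtonen \cite{CL} study classifiers that preserve proportion relations. We are not aware of an earlier completeness or representation theorem for the framework.

In the axiomatic tradition of Lepage \cite{L03}, Anti\'c \cite{Aprop} studies \emph{proportoids}, which are sets with a quaternary relation satisfying reflexivity, symmetry and inner symmetry. Theorem~\ref{t:rep} identifies exactly those proportoids that are subproportoids of the proportoid of an algebra.

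Three general techniques used above are standard: completing a partial algebra by an absorbing element, saturating a set of Horn premises, and refuting finite axiomatizability by non-models whose small substructures are models.

\section{Future Work}

Theorem~\ref{t:rep} describes the proportions induced on subsets of algebras. By Remark~\ref{r:extra}, relations on a whole universe are subject to further constraints, which are not universal laws.

\begin{problem}
Which admissible relations on a set $P$ are induced by an algebra with universe exactly $P$?
\end{problem}

Among languages with a function symbol, Theorems~\ref{t:rep} and~\ref{t:unary} leave out only two cases.

\begin{problem}
Determine the laws of monounary algebras, and those of unary algebras with constants.
\end{problem}

\section{Conclusion}

The universal laws of analogical proportions are exactly the consequences of the five basic axioms and gluing. They have no finite basis, but they are decidable, and finite algebras with one binary operation provide all counter-examples. The same construction describes the effect of adding operations and, with a finer closure argument, the stronger laws of unary algebras.

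\end{document}
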